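# Distributed Regularized Regression at a Bit Rate Independent of the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized regression over a network whose nodes hold locally coupled losses and exchange finitely many bits. McGlohon and Patterson proved that a quantized semi-stochastic method converges linearly, provided that no quantizer overflows. For their method and its accelerated relatives, the guaranteed cost of each further digit grows polynomially with the condition number $Q$. We give a deterministic algorithm that never overflows and for which this cost does not depend on $Q$. On any connected graph with $N$ nodes, edge set $\mathcal E$ and $m$ variables per node, it solves LASSO, group LASSO and Elastic Net problems to accuracy $\varepsilon$ with $O(m(|\mathcal E|+N\log N)\log(1/\varepsilon))$ bits, plus a term independent of $\varepsilon$. We also show that $\Omega(m|\mathcal E|\log(1/\varepsilon))$ bits are necessary on every graph.

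## I. Introduction

In many estimation and control problems, each node of a network owns a few variables and a loss that also involves the variables of its neighbors. When transmission is the main expense, as in a sensor network, a natural measure of an optimization method is the total number of bits that cross the links.

McGlohon and Patterson [1] combined a semi-stochastic proximal gradient method with shrinking quantization intervals. Their main theorem gives linear convergence in expectation if every transmitted value stays in its interval, and they leave open how to ensure this. For fixed degree and block size, their parameter conditions require order $NQ$ messages per outer iteration.

Pu, Zeilinger and Jones [2] exclude overflow for full-gradient methods in this model, and their accelerated variant uses order $N\sqrt Q\log(1/\varepsilon)$ quantized messages. General finite-bit schemes appear in [3], [4]. Accelerated sampling and compression [5], [6] improve the dependence on other parameters, but their bounds retain the product $\sqrt Q\log(1/\varepsilon)$. With a central coordinator, quantized preconditioning weakens or removes the polynomial dependence on $Q$ for smooth regression [7], [8]. In a network, however, each exchange with a coordinator costs an extra factor of up to the diameter.

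We show that the condition number need not multiply $\log(1/\varepsilon)$ on any network, even with the nonsmooth regularizers named in [1]. Our contributions are the following.

- We give a deterministic algorithm that converges linearly with no overflow hypothesis. It needs no strict complementarity assumption, and its bounds are uniform over instances.
- After a one-time cost, it spends $O(m(|\mathcal E|+N\log N))$ bits per bit of accuracy. This is optimal within $O(\log N)$ on every graph, and within a constant if the average degree is at least $\log N$.
- Tuned to a given $\varepsilon$, for fixed degree and block size, it uses $\tilde O\big(\log(1/\varepsilon)+Q^{1/4}\sqrt{\log(1/\varepsilon)}\big)$ bits per node in total. Here $\tilde O$ hides powers of $\log(NQ)$ only.
- The rate extends to losses with Lipschitz Hessians, whereas [1] assumes linear gradients.

We build on iterative refinement [9], nested dissection [10], the normal map [11], and overlapping decompositions with local solvers [12], [13]. The new step is a form of nested dissection that tolerates the kinks of the regularizer. Each cluster replaces its residual by an equivalent sparse one, and each variable can obstruct this only a bounded number of times.

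Unlike [1], we assume that the graph is known, and we let some nodes store and process data for many others. We bound communication only; one local step uses exhaustive search.

Section II collects the tools we use, and Section III states the problem. Section IV describes the algorithm, and Section V analyzes it. Section VI gives the lower bound, and Section VII concludes.

## II. Preliminaries

Norms are Euclidean or spectral, and constants in $O(\cdot)$ are absolute.

### A. Inexact Accelerated Proximal Gradient Method

**Theorem 1** ([14, Prop. 2]). *Let $f$ be convex with $\ell$-Lipschitz gradient, let $\psi$ be closed, proper and convex, and let $\hat x$ minimize $f+\psi$. Let $y^0=x^0$ and*
$$x^t=\mathrm{prox}_{\psi/\ell}\big(y^{t-1}-\nabla f(y^{t-1})/\ell+e^t\big),\qquad y^t=x^t+\tfrac{t-1}{t+2}(x^t-x^{t-1}),$$
*where $\|e^t\|\le\omega$. Then*
$$(f+\psi)(x^t)-(f+\psi)(\hat x)\le \frac{2\ell}{(t+1)^2}\big(\|x^0-\hat x\|+t(t+1)\omega\big)^2 .$$

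Suppose that $f+\psi$ is $(\ell/\chi)$-strongly convex with $\chi\ge1$. Then $\|x^t-\hat x\|\le\frac{2\sqrt\chi}{t+1}(\|x^0-\hat x\|+t(t+1)\omega)$. If we restart every $\lceil4\sqrt\chi\rceil$ steps, the distance to $\hat x$ after $k$ runs is therefore at most
$$2^{-k}\|x^0-\hat x\|+30\chi\omega. \tag{1}$$
All $x^t$ and $y^t$ stay within $O(\sqrt\chi\,(\|x^0-\hat x\|+\chi\omega))$ of $\hat x$.

### B. Quantization

For a parameter $K$ fixed below, let $\theta=K^{-2}$ and $n=\lceil7\log_2K\rceil+2$. A *word* is an $n$-bit integer. To send a real number $z$ with midpoint $\bar z$ and scale $\sigma$, we send the integer nearest to $(z-\bar z)/(\sigma\theta^2)$. If $|z-\bar z|\le\sigma K^3$, there is no overflow and the error is at most $\sigma\theta^2/2$. Unless stated otherwise, $\bar z=0$ and $\sigma=1$. Vectors are sent coordinatewise.

### C. Graph Decompositions

Let $B(i,t)$ be the ball of radius $t$ around node $i$ in a connected graph with $N\ge2$ nodes. Diameters refer to distances in the whole graph.

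**Theorem 2.**

*(a)* ([15, Lemma 3.1]) *For each $\Delta>0$ there is a random partition into sets of diameter at most $\Delta$ with the following property. For $0<t\le\Delta/8$, each ball $B(i,t)$ lies in one set with probability at least $(|B(i,\Delta/8)|/|B(i,\Delta)|)^{16t/\Delta}$.*

*(b)* ([16]) *For each $t\ge1$ there are connected sets $Z_a$, each with a spanning tree of depth $O(t\log N)$, such that every ball $B(i,t)$ lies in some $Z_a$ and every node lies in $O(\log N)$ of them.*

The next lemma is the telescoping argument of [17].

**Lemma 1.** *For $J\ge5$ there are partitions $\mathcal P_0,\dots,\mathcal P_J$, each refining the next, such that $\mathcal P_0$ consists of singletons, the sets of $\mathcal P_j$ have diameter at most $2^j$, and*
$$\sum_{j=0}^J2^jb_j=O(N\log N).$$
*Here $b_j$ counts the nodes $i$ for which $\mathcal P_j$ splits $B(i,4)$.*

*Proof.* Use singletons for $j\le4$. For $5\le l\le J$, draw a partition from Theorem 2(a) with $\Delta=2^l$. For $j\ge5$, let $\mathcal P_j$ be the common refinement of those with $l\ge j$.

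Partition $l$ splits $B(i,4)$ with probability at most $64\cdot2^{-l}\ln(|B(i,2^l)|/|B(i,2^{l-3})|)$. These logarithms sum to at most $3\ln N$. Hence node $i$ contributes at most $31+384\ln N$ to the expected sum, and some outcome is no worse than the expectation. ∎

## III. Problem Formulation

The network is a connected undirected graph with $N\ge2$ nodes and edge set $\mathcal E$. The set $\mathcal N_i$ contains $i$ and its neighbors, and node $i$ owns $x_i\in\mathbb R^{m_i}$. Let $D=\max_i|\mathcal N_i|$, $m=\max_im_i$ and $P=\sum_im_i$. As in [1], the problem is
$$\min_{x\in\mathbb R^P}\;G(x)=F(x)+R(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x_{\mathcal N_i}).$$
We denote its minimizer by $x^\star$.

**Assumption 1.** Each $f_i$ is quadratic, has an $L$-Lipschitz gradient, and is known only to node $i$. The function $F$ is $\mu$-strongly convex.

**Assumption 2.** The coordinates of each node are partitioned into groups $g$, and $R(x)=\sum_g\lambda_g\|x_g\|$. Each weight $\lambda_g\ge0$ is known only to the owner of $g$.

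**Assumption 3.** All nodes know the graph, the groups, $L$, $\mu$, and a number $r$ with $\|x^\star\|\le r$ and $\|\nabla f_i(0)\|\le Lr$ for all $i$.

These assumptions cover LASSO, group LASSO and Elastic Net, with the ridge term included in the $f_i$. Since $R$ grows linearly and $F$ is quadratic, strong convexity of $F$ is equivalent to that of $G$.

A bit is charged once for each edge it crosses. Each node can tell which messages to wait for and where they end, so timing carries no information.

The gradient of $F$ is $(DL/N)$-Lipschitz, and we define the condition number $Q=DL/(N\mu)\ge1$. We rescale $G$ so that $DL/N=1$. Then $A=\nabla^2F$ satisfies $I/Q\preceq A\preceq I$.

Let $p=\mathrm{prox}_R$. It acts on a group of weight $\lambda$ by $p_\lambda(w)=(1-\lambda/\|w\|)_+w$. Define
$$\Phi(w)=w-p(w)+\nabla F(p(w)),\qquad w^\star=x^\star-\nabla F(x^\star).$$
Then $p(w^\star)=x^\star$ and $\Phi(w^\star)=0$. Each coordinate of $\nabla F(0)$ has magnitude at most $r$, so $\|w^\star\|\le r_0:=2\sqrt P\,r$. The map $\Phi$ is 2-Lipschitz and $\Phi(w)\in\partial G(p(w))$. Hence
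$$\|p(w)-x^\star\|\le\|w-w^\star\|,\qquad G(p(w))-G(x^\star)\le2\|w-w^\star\|^2. \tag{2}$$

## IV. Algorithm

### A. Parameters and Leaders

Choose $\tau\in[1,\sqrt Q]$. For a sufficiently large absolute constant $C_0$, set
$$\Gamma=C_0PQ,\qquad\Lambda=\lceil\log_2\Gamma\rceil,\qquad K=\Gamma^{3\Lambda},\qquad r_s=r_0K^{-s},$$
$$h=\lceil40\tau\ln K\rceil,\qquad J=\lceil\log_2(h\log_2^2N)\rceil .$$
Then $n=O(\Lambda^2)$, $2^J=O(\tau\Lambda^4)$ and $5\le J\le\Lambda$.

We call the sets of Lemma 1 *clusters*. The leader of a cluster $S$ is its node of least index. Its interior is $S^\circ=\{i:B(i,2)\subseteq S\}$, and its boundary is $\partial S=S\setminus S^\circ$.

We call the sets $Z_a$ of Theorem 2(b), with $t=3h$, *regions*. The leader of a region is the root of its tree. Assign each node $i$ to one region containing $B(i,3h)$. The nodes assigned to $Z_a$ form its *core* $C_a$, and we discard regions with empty cores.

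A node reaches its cluster leaders through the chain of successive leaders, and its region leaders along the trees. Reaching all of them takes $O(2^J)$ hops in total.

Initially each node sends $\nabla^2f_i/N$, in words, to all its leaders. They add $P\theta^2I$ to each received matrix. The sum $\hat A$ of these local matrices satisfies
$$0\preceq\hat A-A\preceq\theta I,\qquad I/Q\preceq\hat A\preceq2I .$$
Also, $\hat A_{ij}=0$ if $\mathrm{dist}(i,j)>2$, and row $i$ is determined by the matrices of the nodes in $\mathcal N_i$.

### B. Local Models

In iteration $s$, the owner of group $g$ holds an estimate $w$ of $w_g^\star$. Write $\rho=r_s$ and $\lambda=\lambda_g$. The owner selects a base point $\bar w_g$ and a model of the map $\delta\mapsto(p_\lambda(\bar w_g+\rho\delta)-p_\lambda(\bar w_g))/\rho$. It uses the first row that applies, with $u=w/\Vert w\Vert$.

| Case | Condition | $\bar w_g$ | Model | Type |
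|---|---|---|---|---|
| (a) | $\lambda\le\theta\rho$ | $w$ | $\delta$ | linear |
| (b) | $\max(\lambda,\Vert w\Vert)\le\rho/\theta$ | $w$ | $p_{\lambda/\rho}(w/\rho+\delta)-p_{\lambda/\rho}(w/\rho)$ | exact |
| (c) | $\lambda-2\rho\le\Vert w\Vert\le\lambda+2\rho$ | $\lambda u$ | $(u^{\mathsf T}\delta)_+u$ | hinge |
| (d) | otherwise | $w$ | $p_\lambda'(w)\delta$ | linear |

The parameters of the linear, exact and hinge types are, respectively, a matrix $0\preceq H\preceq I$, the pair $(\lambda/\rho,w/\rho)$, and the unit vector $u$.

The owner *announces* the model by sending its type and parameters, in words, to all its leaders. It does so only if $s=0$, or the type has changed, or the parameters differ by more than $\theta$ from their values at the last announcement. Recipients project rounded matrices onto $\{0\preceq H\preceq I\}$ and normalize rounded unit vectors.

Let $\pi_g$ be the model in force. It satisfies $\pi_g(0)=0$ and is the proximal map of a closed convex function $\varphi_g$. This function is a quadratic on a subspace, a shifted and tilted norm, or the indicator of a ray. Let $\pi$ act groupwise, and define
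$$\Psi(\delta)=\delta-(I-\hat A)\pi(\delta).$$

Let $\mathcal Z_g$ be the whole group space for a linear model, $\{0\}$ for an exact model, and $u^\perp$ for a hinge with direction $u$ in force. Put $\mathcal Z=\prod_g\mathcal Z_g$. In each case $\pi_g(\delta-z)=\pi_g(\delta)-\pi_g(z)$ for $z\in\mathcal Z_g$. Therefore
$$\Psi(\delta-z)=\Psi(\delta)-\Psi(z)\qquad\text{for all }\delta\text{ and all }z\in\mathcal Z. \tag{3}$$

### C. The Iteration

The scaled correction to $\bar w$ nearly solves an equation $\Psi(\delta)=q$. The leaders know their parts of $\Psi$, but $q$ is new and dense in each iteration. By (3), a cluster can change its part of $q$ by shifting its interior variables. This leaves the solution elsewhere unchanged.

**Algorithm 1.** Start with $w^{(0)}=0$. For $s=0,1,\dots$:

1. **Models.** Select the base points $\bar w$ from $w^{(s)}$ and make any announcements.

2. **Residual.** Node $i$ sends $p(\bar w)_i$ to its neighbors. Node $j$ evaluates $\nabla f_j/N$ at the quantized point and sends each block to its owner. These messages use scale $r_s$. Their midpoints are the previously decoded values, initially zero. Node $i$ forms its estimate of $-\Phi(\bar w)_i/r_s$ and rounds it to words, obtaining $q_i^0$.

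3. **Upward pass.** For $j=1,\dots,J$, the leader of each $S\in\mathcal P_j$ receives the nonzero blocks of $q_S^{j-1}$ from the leaders of its subclusters. It considers all $z_S\in\mathcal Z$ supported on $S^\circ$ and all vectors of words $q_S^j$ such that
$$\|z_S\|\le\Gamma^j,\qquad\|q_S^{j-1}-\Psi(z_S)_S-q_S^j\|\le2\Gamma^j\theta. \tag{4}$$
It chooses a pair for which $q_S^j$ is nonzero at the fewest nodes.

4. **Top solve.** Each nonzero block of $q^J$ is sent, through its node, to that node's region leaders. They approximately solve $\Psi(\delta)=q^J$ as in Lemma 5. The values on $\partial S$ are sent to the leader of each $S\in\mathcal P_J$.

5. **Downward pass.** For $j=J,\dots,1$, the leader of each $S\in\mathcal P_j$ fixes $\delta$ on $\partial S$ at the received values and solves $\Psi(\delta)_{S^\circ}=q^{j-1}_{S^\circ}$. It sends each subcluster $S'$ the values on $\partial S'$.

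6. **Update.** Since $\partial\{i\}=\{i\}$, node $i$ has received a block $\delta_i$. It sets $w_i^{(s+1)}=\bar w_i+r_s\delta_i$.

The estimate after $s$ iterations is $x^{(s)}=p(w^{(s)})$.

## V. Algorithm Analysis

We first show that the equations solved by the leaders are stable.

**Lemma 2.** *The map $\Psi$ is 2-Lipschitz. For any node set $U$, the equation $\Psi(\delta)_U=q_U$ has a unique solution once $\delta$ is fixed outside $U$. For all $\delta,\delta'$,*
$$\|(\delta-\delta')_U\|\le2Q\big(\|(\Psi(\delta)-\Psi(\delta'))_U\|+2\|(\delta-\delta')_{U^c}\|\big).$$

*Proof.* The first claim holds because $\pi$ is nonexpansive and $\|I-\hat A\|\le1$. The equation is the optimality condition of a strongly convex problem in $\pi(\delta)_U$, which gives existence.

Let $d=(\delta-\delta')_U$, $x=(\pi(\delta)-\pi(\delta'))_U$ and $e=d-x+\hat A_{UU}x$. The expression in parentheses in the lemma bounds $\|e\|$. Proximal maps satisfy $x^{\mathsf T}(d-x)\ge0$, so $x^{\mathsf T}e\ge\|x\|^2/Q$. Thus $\|d\|\le\|e\|+\|x\|\le2Q\|e\|$. This also gives uniqueness. ∎

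Let $d_g=\big|\|w_g^\star\|-\lambda_g\big|$ be the distance from $w^\star_g$ to the kink. Call iteration $s$ *critical* for $g$ if $\lambda_g$ or $d_g$ lies in $[\theta r_s,\,r_s/\theta^2]$. The endpoints have ratio $K^6$, so each group has at most 14 critical iterations.

A node is critical if one of its groups is. The number $k_s$ of critical nodes in iteration $s$ therefore satisfies
$$\sum_sk_s\le14P. \tag{5}$$
The algorithm does not need to know which nodes are critical.

In Lemmas 3 and 4 we assume that $\|w^{(t)}-w^\star\|\le r_t$ for all $t\le s$. We put $\delta^\star=(w^\star-\bar w)/r_s$, so that $\|\delta_g^\star\|\le3$ for every group.

**Lemma 3.** *For each group $g$:*

1. *$\|(p(w^\star)-p(\bar w))_g/r_s-\pi_g(\delta_g^\star)\|=O(\theta)$.*
2. *If $s$ is not critical for $g$, then $\delta_g^\star$ is within $O(\theta)$ of $\mathcal Z_g$.*
3. *The group makes at most 17 announcements in iterations $0,\dots,s$.*

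*Proof.* We drop the index $g$ and write $\rho=r_s$. The parameters in force are within $O(\theta)$ of those in the table. On $\|\delta\|\le3$, each model is $O(1)$-Lipschitz in its parameters. It thus suffices to prove the first two claims for the model in the table.

In case (a), the error is at most $2\theta$ because $\|p_\lambda(v)-v\|\le\lambda$ for all $v$. In case (b), it is zero.

In case (c), we have $\lambda\ge\rho/(2\theta)$ and $w^\star=\lambda u+\rho\delta^\star$. Hence
$$\|w^\star\|-\lambda=\rho\,(u^{\mathsf T}\delta^\star+O(\theta)),\qquad w^\star/\|w^\star\|=u+O(\theta). \tag{6}$$
Substituting into $p_\lambda(w^\star)=(\|w^\star\|-\lambda)_+\,w^\star/\|w^\star\|$ and using $p_\lambda(\bar w)=0$ gives the first claim.

In case (d), the ball of radius $\rho$ around $w$ misses the sphere of radius $\lambda$. If the ball is inside the sphere, $p_\lambda$ vanishes on it. Otherwise $\|w\|>\rho/\theta$, and the second derivative of $p_\lambda$ on the ball is $O(\lambda/\|w\|^2)=O(\theta/\rho)$. Taylor's theorem completes the first claim.

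A noncritical iteration falls into one of three regimes.

- If $\lambda<\theta\rho$, case (a) applies and the parameter is $I$.
- If $\lambda>\rho/\theta^2$ and $d<\theta\rho$, case (c) applies. Then $u=w^\star/\|w^\star\|+O(\theta^2)$, and (6) gives $u^{\mathsf T}\delta^\star=O(\theta)$.
- If $\lambda>\rho/\theta^2$ and $d>\rho/\theta^2$, case (d) applies and $p_\lambda'(w)=p_\lambda'(w^\star)+O(\theta^2)$.

The second claim follows. Each regime is an interval of iterations on which the type is constant and the parameter varies by $O(\theta^2)<\theta$. It therefore contains at most one announcement. Adding the 14 critical iterations proves the third claim. ∎

We next show that the upward pass preserves the problem and makes its right-hand side sparse.

**Lemma 4.** *The constraints (4) are feasible. Each $q^j$ is nonzero at no more than $b_j+D^2k_s$ nodes. There are vectors $\delta^0,\dots,\delta^J$ such that $\|\delta^0-\delta^\star\|\le\Gamma\theta$ and*
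$$\|\delta^j\|\le\Gamma^{j+1},\qquad\|\Psi(\delta^j)-q^j\|\le\Gamma^{j+1}\theta. \tag{7}$$
*For $j\ge1$, we have $\delta^j=\delta^{j-1}$ on $\partial S$ for every $S\in\mathcal P_j$. No quantizer overflows in steps 1–3.*

*Proof.* Model parameters have magnitude at most $K^2$. Every value in step 2, before and after quantization, is within $O(\sqrt P\,r_s)$ of its counterpart at $x^\star$. By induction on $s$, it is within $O(\sqrt P\,Kr_s)\le K^3r_s$ of its midpoint. For $s=0$, this uses Assumption 3. Thus step 2 does not overflow, and each coordinate of $q^0$ is within $\theta$ of the corresponding coordinate of
$$-\frac{\Phi(\bar w)}{r_s}=\delta^\star-(I-A)\,\frac{p(w^\star)-p(\bar w)}{r_s}. \tag{8}$$

Obtain $\delta^0$ from $\delta^\star$ by projecting each group of a noncritical node onto $\mathcal Z_g$. By Lemma 3 and $\|\hat A-A\|\le\theta$, both $\|\delta^0-\delta^\star\|$ and $\|\Psi(\delta^0)-q^0\|$ are $O(\sqrt P\theta)$. Since $b_0=N$, the claims hold for $j=0$.

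We continue by induction on $j$, maintaining also that $\delta_g^j\in\mathcal Z_g$ at noncritical nodes. Fix $S\in\mathcal P_j$. Let $z$ equal $\delta^{j-1}$ at the noncritical nodes of $S^\circ$, and zero elsewhere. Then $z\in\mathcal Z$ and $\|z\|\le\Gamma^j$. By (3) and (7),
$$\|q_S^{j-1}-\Psi(z)_S-\Psi(\delta^{j-1}-z)_S\|\le\Gamma^j\theta .$$
The vector $\Psi(\delta^{j-1}-z)_S$ has norm at most $2\Gamma^j\le K^3$. Rounding it to words therefore gives a pair that satisfies (4).

Suppose that $B(i,4)\subseteq S$ and that $B(i,2)$ contains no critical node. Then $\delta^{j-1}-z$ vanishes on $B(i,2)$, so this candidate vanishes at $i$. The leader's choice is at least as sparse as the candidate. A ball of radius 2 has at most $D^2$ nodes, so summing over $S$ proves the support bound.

With the shifts $z_S$ actually chosen, put $\delta^j=\delta^{j-1}-\sum_Sz_S$. This preserves the boundary values and membership in the subspaces $\mathcal Z_g$. Each $\Psi(z_S)$ is supported on $S$. Hence (3) and (4) give
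$$\|\delta^j\|\le(1+\sqrt N)\Gamma^j,\qquad\|\Psi(\delta^j)-q^j\|\le(1+2\sqrt N)\Gamma^j\theta,$$
which imply (7). ∎

**Lemma 5.** *Suppose that the solution $\hat\delta$ of $\Psi(\delta)=q^J$ has norm at most $K$. Each region leader can compute $\hat\delta_i$ within $\Gamma\theta$ for every $i$ in its core. If $\tau=\sqrt Q$, this needs no further communication. Otherwise it needs $O(Nmn^2\log^2N\cdot\sqrt Q/\tau)$ bits, with no overflow.*

The appendix contains the proof. We now state the main result.

**Theorem 3.** *Under Assumptions 1–3, no quantizer in Algorithm 1 overflows, and for all $s\ge0$,*
$$\|x^{(s)}-x^\star\|\le r_0K^{-s},\qquad G(x^{(s)})-G(x^\star)\le\frac{2DL}{N}\,r_0^2K^{-2s}.$$
*With $\tau=\sqrt Q$, for every $\varepsilon\in(0,1/2]$, the algorithm reaches $\|x^{(s)}-x^\star\|\le\varepsilon r$ after sending*
$$O\Big(m(|\mathcal E|+N\log N)\log\tfrac1\varepsilon\;+\;ND^2m^2\sqrt Q\,\Lambda^6\Big) \tag{9}$$
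*bits, where $\Lambda=O(\log(PQ))$. With $\tau$ chosen for a given $\varepsilon$, the second term can be replaced by*
$$NDm\Big(Dm+Q^{1/4}\sqrt{m\log\tfrac1\varepsilon}\Big)\Lambda^6. \tag{10}$$

*Proof.* We prove $\|w^{(s)}-w^\star\|\le r_s$ by induction on $s$. The error bounds then follow from (2). The claim holds for $s=0$, so assume it up to iteration $s$.

By Lemma 2 and (7), $\|\hat\delta-\delta^J\|\le2Q\Gamma^{J+1}\theta$. In particular $\|\hat\delta\|\le K$, so Lemma 5 applies. Put $e_j=\Gamma^{2J+3-j}\theta$. Each leader at level $J$ receives $\delta^J_{\partial S}$ with error at most $e_J$.

Suppose that a leader at level $j$ receives $\delta^j_{\partial S}=\delta^{j-1}_{\partial S}$ with error at most $e_j$. The equations on $S^\circ$ involve only variables in $S$. By Lemma 2 and (7), its rounded solution differs from $\delta_S^{j-1}$ by at most
$$e_j+2Q(\Gamma^j\theta+2e_j)+\sqrt P\theta^2\le\Gamma e_j=e_{j-1}.$$
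All values sent have magnitude at most $2\Gamma^{J+1}\le K^3$, so none overflows.

The vector $\delta$ in step 6 thus satisfies
$$\|\delta-\delta^\star\|\le\sqrt Ne_0+\Gamma\theta\le\Gamma^{2\Lambda+4}\theta\le1/K.$$
This gives $\|w^{(s+1)}-w^\star\|\le r_{s+1}$ and completes the induction.

We now count words, once per hop.

- Step 2 uses $O(m|\mathcal E|)$ words per iteration.
- A block exchanged between levels $j$ and $j+1$ takes $m+1$ words, including its index, and travels at most $2^{j+1}$ hops. A block delivered in step 4 travels $O(2^J)$ hops in total. By Lemmas 1 and 4, steps 3–5 use $O(mN\log N+mD^2k_s2^J)$ words, apart from the cost in Lemma 5.
- Lists of variable length need end markers on each route between cluster leaders and on each edge of a region tree. Every cluster other than the whole graph contains a node counted by $b_j$, and $\sum_a|Z_a|=O(N\log N)$. The markers therefore cost $O(N\log N)$ per iteration.
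- By Lemma 3, Hessians and announcements use $O(ND^2m^22^J)$ words over the whole run.

By (5), the terms containing $k_s$ also sum to $O(ND^2m^22^J)$. The first $s$ with $r_s\le\varepsilon r$ satisfies $ns=O(\log(1/\varepsilon)+\Lambda^2)$. The total number of bits is therefore
$$O\Big(m(|\mathcal E|+N\log N)\log\tfrac1\varepsilon+ND^2m^2\tau\Lambda^6+\mathbf 1_{\tau<\sqrt Q}\;Nm\frac{\sqrt Q}{\tau}\Lambda^6\log\tfrac1\varepsilon\Big).$$
Taking $\tau=\sqrt Q$ gives (9). Taking the point of $[1,\sqrt Q]$ nearest to $Q^{1/4}\sqrt{\log(1/\varepsilon)}/(D\sqrt m)$ gives (10). ∎

Linearity of the gradients is not needed for (9).

**Corollary 1.** *In Assumption 1, replace "quadratic" by "twice differentiable with a $(\nu L/r)$-Lipschitz Hessian". Then accuracy $\varepsilon r$ can be reached without overflow within the bound (9), with $\Lambda=O(\log(PQ(1+\nu)))$.*

*Proof.* Take $\Gamma=C_0PQ(1+\nu)$. The nodes first run the restarted method of Section II-A on $F+R$, starting from zero. They exchange points and gradient blocks with scale $r$ and midpoint zero. These values are $O(\sqrt Q\,r)$, so none overflows, and $\omega=O(P^{3/2}r\theta^2)$.

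By (1), after $O(n\sqrt Q)$ steps and one more exchange, they hold $w^{(0)}$ within $O(Q\omega)\le rK^{-3}$ of $w^\star$. This costs $O(m|\mathcal E|n^2\sqrt Q)$ bits, which (9) absorbs.

They then run Algorithm 1 from $w^{(0)}$ with $r_0=rK^{-3}$. The last messages serve as the initial midpoints, and $A$ is the Hessian at the last quantized point. Each $p(\bar w)$ lies within $3\sqrt P\,r_0$ of $x^\star$. Identity (8) now holds with $A$ replaced by the mean Hessian on the segment between these two points. That matrix differs from $A$ by $O(\nu\sqrt PK^{-3})\le\theta$, so (7) still holds for $j=0$. The rest of the proof is unchanged. ∎

## VI. A Lower Bound

A counting argument in the style of [18], [19] shows that the coefficient of $\log(1/\varepsilon)$ in (9) is nearly optimal on each graph.

**Theorem 4.** *Fix any connected graph, let all $m_i=m$, and let $\varepsilon\le(3D\sqrt P)^{-2}$. Suppose that a possibly randomized algorithm returns a point within $\varepsilon r$ of $x^\star$, with probability at least $2/3$, on every instance with $Q=D$ and $R=0$. Then on some such instance it sends at least $\frac13m|\mathcal E|\log_2(1/\varepsilon)$ bits in expectation.*

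*Proof.* Let
$$f_i=\tfrac L2\|x_i\|^2-L\sum_{l\in\mathcal N_i\setminus\{i\}}c_{il}^{\mathsf T}x_l .$$
Draw the entries of the $c_{il}$ independently and uniformly from $3\varepsilon r\mathbb Z\cap[0,r/(D\sqrt P)]$. This set has $M\ge\varepsilon^{-1/2}\ge8$ elements. The assumptions hold with $\mu=L/N$, and $x_l^\star=\sum_{i\in\mathcal N_l\setminus\{l\}}c_{il}$.

Fix $i$, and condition on all random seeds and on the data of the other nodes. The bits sent by $i$ form a prefix-free string that determines the outputs of its neighbors. When the algorithm succeeds, these outputs determine every $c_{il}$. By Fano's inequality, the expected length of the string is at least
$$\tfrac23m\deg(i)\log_2M-1\ge\tfrac13m\deg(i)\log_2M.$$
Summing over $i$ proves the claim. ∎

## VII. Conclusion

For the regression problems named in [1], linear convergence can be guaranteed without an overflow hypothesis. The condition number can also be confined to a one-time cost, and the remaining cost per bit of accuracy is within $O(\log N)$ of optimal on every network.

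We have not shown that the terms involving $Q$ are optimal, and our analysis does not cover every separable regularizer allowed in [1]. It is also open whether the sparse search in step 3 can be replaced by a polynomial-time procedure with the same communication.

## Appendix: Proof of Lemma 5

We first bound the influence of boundary values. Related decay estimates appear in [12], [13]. Our proof uses the exponential weights of Combes and Thomas [20].

**Lemma 6.** *Let $0\preceq M\preceq2I$, with $M_{ij}=0$ when $\mathrm{dist}(i,j)>2$. Let $U$ and $W$ be disjoint node sets such that $U\cup W$ contains every node within distance 2 of $U$. Let $x(v)$ minimize*
$$\tfrac12x^{\mathsf T}(M+\tau^{-2}I)x-c^{\mathsf T}x+\sum_{g\text{ in }U}\varphi_g(x_g)$$
*over $x_U$, with $x_W=v$. For $\tau\ge1$ and $i\in U$,*
$$\|x_i(v)-x_i(v')\|\le6\tau^2e^{-\mathrm{dist}(i,W)/(5\tau)}\|v-v'\|.$$

*Proof.* Let $d=x(v)-x(v')$ on $U$ and $b=v-v'$ on $W$, both extended by zero. Subtracting the optimality conditions gives
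$$(Md+Mb)_j+\tau^{-2}d_j+\xi_j=0\qquad(j\in U),$$
where $\xi_j^{\mathsf T}d_j\ge0$ by monotonicity of subgradients.

Put $a=1/(5\tau)$. Let $\Omega$ multiply block $j$ by $e^{-a\,\mathrm{dist}(i,j)}$, and let $z=\Omega d$. Taking the inner product with $\Omega^2d$ gives
$$\tau^{-2}\|z\|^2+z^{\mathsf T}\Omega M\Omega^{-1}z\le\|z\|\,\|\Omega Mb\|.$$

Arrange the nodes in layers by distance from $i$. For $k=1,2$, let $M_k$ be the part of $M$ that joins layers differing by $k$. It is the sum of a block shift of norm at most 2 and its transpose, so $\|M_k\|\le4$. Since $\cosh t-1\le0.6t^2$ for $|t|\le1$,
$$z^{\mathsf T}\Omega M\Omega^{-1}z=z^{\mathsf T}Mz+\sum_{k=1}^2(\cosh ka-1)\,z^{\mathsf T}M_kz\ge-12a^2\|z\|^2\ge-\frac{\|z\|^2}{2\tau^2}.$$

The vector $Mb$ is supported within distance 2 of $W$. Thus
$$\|d_i\|\le\|z\|\le4\tau^2e^{2a}e^{-a\,\mathrm{dist}(i,W)}\|b\|,$$
and $4e^{2a}\le6$. ∎

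*Proof of Lemma 5.* Let $\hat x=\pi(\hat\delta)$. Then $\|\hat x\|\le K$ and $\hat\delta=q^J+(I-\hat A)\hat x$. Moreover, $\hat x$ minimizes
$$\hat G(x)=\tfrac12x^{\mathsf T}\hat Ax-(q^J)^{\mathsf T}x+\sum_g\varphi_g(x_g).$$
It suffices for each leader to approximate $\hat x$, with error at most $\Gamma\theta$, on the nodes within distance 2 of its core.

For $l=0,\dots,h-1$, consider the nodes at distance $h+2l+1$ or $h+2l+2$ from $C_a$. These $h$ sets are disjoint subsets of $Z_a$. Let $W_a$ be the smallest one, and let $U_a$ consist of the nodes within distance $h+2l$ of $C_a$ for that $l$. Then
$$\mathrm{dist}(C_a,W_a)>h,\qquad\sum_a|W_a|=O(N\log N/h),\qquad e^{-h/(5\tau)}\le K^{-8}.$$
The leader has all the data needed to minimize over $U_a$, given values on $W_a$.

**The case $\tau=\sqrt Q$.** Each leader minimizes $\hat G$ over $U_a$ with zero values on $W_a$. The boundary values $\hat x_{W_a}$ would give $\hat x_{U_a}$ exactly. By Lemma 6 with $M=\hat A-I/Q$, the error at each node within distance 2 of $C_a$ is $O(QK^{-7})\le\theta^2$, which suffices.

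**The case $\tau<\sqrt Q$.** We use accelerated proximal point iterations [21]. Let
$$\mathcal T(y)=\arg\min_x\Big\{\hat G(x)+\frac{\|x-y\|^2}{2\tau^2}\Big\}.$$
The minimum value, as a function of $y$, is the Moreau envelope of $\hat G$. It has minimizer $\hat x$ and is $1/(2Q)$-strongly convex. Its gradient $\tau^{-2}(y-\mathcal T(y))$ is $\tau^{-2}$-Lipschitz.

Apply Section II-A to this envelope, starting from zero, with $\psi=0$, $\chi=2Q/\tau^2$ and $\omega=\sqrt P\theta$. By (1), $\lceil3\log_2K\rceil$ runs give error at most $\theta+60Q\sqrt P\theta\le\Gamma\theta$. They comprise $O(n\sqrt Q/\tau)$ steps. Throughout, $\|\mathcal T(y)-y\|\le\|y-\hat x\|\le K^2$.

It remains to implement a step with error at most $\omega$. We maintain the invariant that leader $a$ holds the exact restrictions of the common iterates to $U_a\cup W_a$. A step has three parts.

1. Each leader solves the problem defining $\mathcal T(y)$ on $U_a$, with boundary values $y_{W_a}$. By Lemma 6, the result is within $6QK^{-6}\le\theta^2/2$ of $\mathcal T(y)$ at each node of its core.

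2. For each $i\in W_a$, the leader whose core contains $i$ sends its value at $i$ to leader $a$. These values have magnitude below $K^3$. Leader $a$ solves again with these boundary values. By Lemma 6, each coordinate on $U_a\cup W_a$ is now within $\beta=6Q\sqrt P\theta^2$ of $\mathcal T(y)$.

3. All leaders round their values to a common shifted grid $\zeta+\theta\mathbb Z$. The shift is chosen so that all copies of each coordinate round to the same point.

Shifted rounding for this purpose goes back to Saks and Zhou [22]. Here we choose the shift deterministically. Let $P'$ be the power of two in $(P,2P]$, and consider the shifts $l\theta/P'$ for $0\le l<P'$. A coordinate *excludes* a shift if its value at its core leader lies within $2\beta$ of a rounding threshold of that grid.

Thresholds of distinct grids are at least $\theta/(2P)>4\beta$ apart. Each coordinate therefore excludes at most one shift. The leaders find an unexcluded shift by bisection, always keeping a half with more shifts than excluding coordinates. Summing the counts and broadcasting the decisions on a spanning tree costs $O(N\log^2P)=O(Nn)$ bits.

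Copies of a coordinate differ by at most $2\beta$, so they round to the same point. The result is one vector within $\sqrt P(\theta/2+\beta)\le\omega$ of $\mathcal T(y)$. The momentum update is coordinatewise, so the invariant is preserved.

Part 2 sends $O(N\log N/h)$ blocks over $O(h\log N)$ hops each. A step thus costs $O(Nmn\log^2N)$ bits. Multiplying by the number of steps completes the proof. ∎
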